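# A Short Proof of the Bias-Variance Decomposition for Margin Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wood, Mu and Brown (2022) proved that a strictly convex differentiable margin loss has a bias-variance decomposition around the mean model exactly when it is gradient-symmetric. We give a proof that takes a few lines in each direction and uses no lemmas. If the mean model is zero, a decomposition forces the two labels to have the same expected risk. Written out for a model with two possible outputs, this equality is already gradient-symmetry in integrated form. Conversely, for a gradient-symmetric loss, the two integrands of the decomposition differ by an affine term with mean zero. The necessity argument never evaluates the variance, so it also applies to arbitrary losses and arbitrary label-independent variance terms.

## 1 INTRODUCTION

A bias-variance decomposition writes the expected risk of a learning algorithm as the risk of a central model plus a measure of spread that does not involve the label. Such decompositions hold for the squared loss (Geman et al., 1992) and for Bregman divergences (Pfau, 2013). For margin losses, with the mean as the central model, the main theorem of Wood et al. (2022, Theorem 2) identifies the exact condition: $\ell'(v)+\ell'(-v)$ must be constant.

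The only published proof we know of is the original one. It passes through a preliminary decomposition with a label-dependent variance and a reflection property of Bregman divergences. It obtains necessity by differentiating an identity among four divergences. We show that none of these steps is needed. Our contributions are the following.

- We prove both directions of the theorem from the definitions. Necessity becomes a single substitution (Theorem 1).
- We use the same substitution to show that other definitions of bias and variance around the mean admit no further losses, with no assumption of convexity or continuity (Theorem 2).
- We give a similarly short proof of the corresponding characterization for ensembles of a fixed size (Theorem 3).

## 2 PRELIMINARIES

**Margin Losses.** A margin loss $\ell:\mathbb R\to[0,\infty)$ charges $\ell(yv)$ for the output $v\in\mathbb R$ when the label is $y\in\{-1,+1\}$. A differentiable loss is *gradient-symmetric* (Wood et al., 2022) if there is a constant $c$ such that

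$$\ell'(v)+\ell'(-v)=c\qquad\text{for all }v\in\mathbb R. \tag{1}$$

A loss is *linear odd* (Patrini et al., 2016) if there is a constant $c$ such that

$$\ell(v)-\ell(-v)=cv\qquad\text{for all }v\in\mathbb R. \tag{2}$$

**Bregman Divergences.** For convex differentiable $\ell$, we write

$$B_\ell(u,v)=\ell(u)-\ell(v)-\ell'(v)(u-v)\ \ge 0 .$$

**Learning Problems.** A learning problem consists of a random test example $(\mathbf X,Y)$, an independent random variable $D$, and a measurable real-valued model $f=f(\mathbf X;D)$. As in Wood et al. (2022), $D$ may be the training set or any other randomness in training. The central model is $f^\ast=\mathbb E_D[f]$, and we assume $\mathbb E_D|f|<\infty$ so that it is defined. Expectations of non-negative quantities are allowed to be infinite.

## 3 BIAS-VARIANCE DECOMPOSITION AROUND THE MEAN

### 3.1 Characterizing the Decomposable Losses

We reprove the following result.

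**Theorem 1** (Wood et al., 2022, Theorem 2). *Let $\ell$ be a strictly convex differentiable margin loss. The identity*

$$\underbrace{\mathbb E_{\mathbf XY}\big[\mathbb E_D[\ell(Yf)]\big]}_{\text{expected risk}}=\underbrace{\mathbb E_{\mathbf XY}[\ell(Yf^\ast)]}_{\text{noise + bias}}+\underbrace{\mathbb E_{\mathbf X}\big[\mathbb E_D[B_\ell(f,f^\ast)]\big]}_{\text{variance}} \tag{3}$$

*holds for every learning problem if and only if $\ell$ is gradient-symmetric.*

The proof is in Appendix A. Its main idea is that the label enters the right-hand side of (3) only through the product $Yf^\ast$, and so disappears when $f^\ast=0$. A model that outputs $v\ge 0$ or $-1$ at odds $1:v$ has mean zero. Equating its expected risks under the two labels gives (2).

Table 1 shows this test for $v=2$.

| Name | $\ell(v)$ | Risk for $Y=+1$ | Risk for $Y=-1$ |
|---|---|---|---|
| Squared | $(1-v)^2$ | $3$ | $3$ |
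| Logistic | $\ln(1+e^{-v})$ | $0.918$ | $0.918$ |
| Exponential | $e^{-v}$ | $1.857$ | $2.708$ |
| Hinge | $\max(0,1-v)$ | $4/3$ | $1$ |

*Table 1: Expected Risk of a Model That Outputs $2$ With Probability $1/3$ and $-1$ Otherwise (Decimals Rounded).*

The test uses no regularity of $\ell$ and no formula for the variance. It therefore proves more. Call a real random variable *simple* if it takes finitely many values.

**Theorem 2** (Arbitrary Bias and Variance Terms). *A function $\ell:\mathbb R\to\mathbb R$ is linear odd if and only if there are real-valued maps $\beta$ and $V$ such that*

$$\mathbb E[\ell(yf)]=\beta(y,\mathbb E[f])+V(\text{law of }f) \tag{4}$$

*for both labels $y$ and all simple $f$.*

In particular, no redefinition of the two terms gives the exponential or hinge loss a decomposition around the mean.

### 3.2 Comparison to the Original Proof

Table 2 compares the steps of the two arguments.

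| | Wood et al. (2022) | This paper |
|---|---|---|
| Preparation | Prove the margin variance decomposition (their Theorem 1) | Note that (1) is the derivative of (2) |
| Sufficiency | Integrate (1), derive $B_\ell(u,v)=B_\ell(-u,-v)$ (their Proposition 1), and substitute into their Theorem 1 | An affine function vanishing at $f^\ast$ has mean zero |
| Necessity | Compare with their Theorem 1 on a fair two-point law, expand four divergences, differentiate in a support point, and change variables | Write out the two risks of a mean-zero model |

*Table 2: Steps in the Two Proofs of Theorem 1.*

The main saving is in necessity, where no divergence is expanded and no functional equation remains to be solved. Our sufficiency argument is a shorter arrangement of known facts, credited in Section 5.

## 4 AMBIGUITY DECOMPOSITION

An ambiguity decomposition (Krogh and Vedelsby, 1995) replaces the expectation over $D$ by an average over $M$ ensemble members. Our test model has unequal weights, so necessity for a fixed $M$ needs a different test. Averaging the outputs $0$ and $2v$ shows that the odd part of $\ell$ commutes with doubling, which is enough.

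**Theorem 3** (Wood et al., 2022, Theorem 8). *Let $\ell$ be a strictly convex differentiable margin loss, fix $M\ge2$, and write $\bar f=\frac1M\sum_{i=1}^M f_i$. The identity*

$$\ell(y\bar f)=\frac1M\sum_{i=1}^M\ell(yf_i)-\frac1M\sum_{i=1}^M B_\ell(f_i,\bar f) \tag{5}$$

*holds for both labels and all $f_1,\dots,f_M\in\mathbb R$ if and only if $\ell$ is gradient-symmetric.*

The proof is in Appendix B. The case $M=2$ recovers a fact implicit in the original proof of Theorem 1: fair two-point laws alone force gradient-symmetry.

## 5 CONNECTIONS TO EXISTING WORK

None of the results in this section is invoked in our proofs, but several contain ideas that we use.

### 5.1 Connection to Linear Odd Losses

Patrini et al. (2016) used (2) to split a risk into a label-free part and a linear part. Wood et al. (2022, Section 5.3) observed that (1) and (2) agree for differentiable losses, and indicated how this splitting gives a decomposition for all linear odd losses. Our sufficiency arguments rest on their observations. What Theorem 2 adds is the converse, without regularity assumptions.

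### 5.2 Connection to Jensen Gaps

The variance $\mathbb E_D[B_\ell(f,f^\ast)]$ equals the Jensen gap $\mathbb E_D[\ell(f)]-\ell(f^\ast)$ (Banerjee et al., 2005). Reid and Williamson (2011, Section 2.5) show that affine terms do not change a Jensen gap, and remark that convex functions with the same gaps differ by an affine function. Similarly, Stroock (2023) shows that a continuous function is affine if its integrals against compactly supported laws depend only on their means.

One could deduce Theorem 1 by converting (3) into an equality of Jensen gaps and then proving or quoting such a uniqueness statement. Testing linearity on two-point laws is also classical, as in the description of risk neutrality by indifference to fair gambles. Our contribution is to centre the test at zero, the one output that a label flip fixes. The bias and variance terms then cancel without being computed, so both the conversion and the uniqueness statement can be dropped.

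### 5.3 Connection to Bregman Divergences

Heskes (2025) studies continuous non-negative losses that vanish exactly when prediction and label coincide. He shows that those with a clean decomposition into noise, bias and variance are Bregman divergences up to a change of variables. His central prediction is determined by the loss and need not be the mean, so that theorem addresses a different question from the one considered here.

## 6 CONCLUSION

The characterization of Wood et al. (2022) follows from two elementary facts: affine functions commute with expectation, and the output zero incurs the same loss under both labels. The second fact also shows that, among all margin losses, only the linear odd ones have a label-independent variance around the mean model.

## A Proofs for Section 3.1

**Theorem 1** (restated). *For a strictly convex differentiable margin loss $\ell$, identity (3) holds for every learning problem if and only if $\ell$ is gradient-symmetric.*

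*Proof.* The function $\ell(v)-\ell(-v)$ vanishes at $0$ and has derivative $\ell'(v)+\ell'(-v)$. Hence gradient-symmetry is equivalent to (2).

($\Rightarrow$) Fix $v\ge0$. Whatever the input, let $f$ equal $v$ with probability $\frac1{1+v}$ and $-1$ with probability $\frac v{1+v}$. Then $f^\ast=0$, so the right-hand side of (3) is the same for $Y\equiv+1$ as for $Y\equiv-1$. Equating the two left-hand sides and multiplying by $1+v$ gives

$$\ell(v)+v\,\ell(-1)=\ell(-v)+v\,\ell(1). \tag{6}$$

This is (2) for $v\ge0$, with $c=\ell(1)-\ell(-1)$. Both sides of (2) are odd, so it holds for all $v$.

($\Leftarrow$) Fix the test example $(\mathbf x,y)$. By (2), $\ell(yv)-\ell(v)$ is linear in $v$. By definition, $\ell(v)-B_\ell(v,f^\ast)$ is affine in $v$. Hence

$$A(v)=\ell(yv)-\ell(yf^\ast)-B_\ell(v,f^\ast)$$

is affine, so $A(f)$ is integrable and $\mathbb E_D[A(f)]=A(f^\ast)=0$. Therefore

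$$\mathbb E_D[\ell(yf)]=\ell(yf^\ast)+\mathbb E_D[B_\ell(f,f^\ast)].$$

All three terms lie in $[0,\infty]$, and averaging over $(\mathbf X,Y)$ gives (3). $\square$

*Remark.* The test model is available even if $D$ must be an i.i.d. sample from the test distribution and the learner must be deterministic. Take inputs uniform on $[0,1]$, and output $v$ if the first training input is at most $\frac1{1+v}$ and $-1$ otherwise. The law of $f$ is then the same under both labellings.

**Theorem 2** (restated). *A function $\ell:\mathbb R\to\mathbb R$ is linear odd if and only if it has a decomposition of the form (4).*

*Proof.* ($\Leftarrow$) Taking $f\equiv0$ in (4) gives $\beta(+1,0)=\beta(-1,0)$. Every simple $f$ with mean zero therefore has the same expected loss under both labels. The two-point model above again gives (6), and hence (2).

($\Rightarrow$) Since $\ell(yv)-\ell(v)$ is linear in $v$, it commutes with expectation. Thus (4) holds with $\beta(y,m)=\ell(ym)$ and $V=\mathbb E[\ell(f)]-\ell(\mathbb E[f])$. $\square$

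## B Proof for Section 4

**Theorem 3** (restated). *For a strictly convex differentiable margin loss $\ell$ and fixed $M\ge2$, identity (5) holds for both labels and all $f_1,\dots,f_M$ if and only if $\ell$ is gradient-symmetric.*

*Proof.* ($\Leftarrow$) Apply Theorem 1 with $Y\equiv y$, with $D$ uniform on $\{1,\dots,M\}$, and with $f=f_D$.

($\Rightarrow$) Let $g(v)=\ell(v)-\ell(-v)$, so that $g(0)=0$. Subtracting (5) for $y=-1$ from (5) for $y=+1$ gives

$$g(\bar f)=\frac1M\sum_{i=1}^M g(f_i).$$

Take $f_1=0$, $f_2=2v$, and all remaining outputs equal to $v$. Then $\bar f=v$, and the equation reduces to $g(2v)=2g(v)$. Hence

$$g(v)=2^n g(2^{-n}v)\longrightarrow g'(0)\,v\qquad\text{as }n\to\infty.$$

So $g$ is linear, and its derivative $\ell'(v)+\ell'(-v)$ is constant. $\square$
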